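# CONVEX POLYNOMIAL APPROXIMATION WITH A UNIFORM BOUND AT NEARLY STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

## PART 1: GENERAL CONSIDERATIONS

### Introduction.

This paper concerns best approximation by polynomials of degree at most $n+2$ which are convex on $[0,1]$. The aim is to represent these polynomials by a few free parameters, so that a local search among the parameters can be trusted to solve the problem.

Rudin [14] proposed such a representation. He integrated the Karlin–Shapley formula [8] twice and obtained $n+3$ parameters subject to linear inequalities. His main conclusion (Theorems 6.4 and 10.4, and Section 11) is that every local minimum of the error, as a function of these parameters, is a global minimum. This requires a correction at the boundary of the parameter set; see the Appendix. It also gives no information about the points at which a computation stops, since these satisfy the conditions for a minimum only approximately.

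It is now known that the problem can be treated by semidefinite programming, with a matrix variable having order $n^2$ entries; see Nesterov [11] and Curmei and Hall [5]. For representations with order $n$ parameters, the closest result is that of Legat, Yuan and Parrilo [9]. They proved that in the least squares fitting of a nonnegative polynomial by two or more squares, every point with zero gradient and positive semidefinite Hessian is a global minimum. They extended this to projection onto the cone and to intervals. Blekherman, Sinn, Velasco and Zhang [2] treat other varieties, and Levin, Kileel and Boumal [10] give a general theory of parametrizations. These results concern exactly stationary points.

Estimates at nearly stationary points are available for general semidefinite programs from Bhojanapalli, Boumal, Jain and Netrapalli [1] and Cifuentes and Moitra [4]. In the present setting they call for order $n$ squares, or for at least order $\sqrt n$ squares together with a random perturbation of the problem.

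Here an explicit polynomial mapping $\Phi$ of degree six is constructed from $E^{5n+7}$ onto the whole closed cone of convex polynomials. It depends only on $n$, and has the following properties.

1. For every convex loss, and in particular for the error in any norm, every local minimum in the parameters is global (Theorem 7.1).
2. Let the convex loss $f$ be nonnegative and twice continuously differentiable, with second derivative bounded by one. Suppose that the gradient of $f\circ\Phi$ at $x$ has length at most $\delta\le1$, and that its Hessian has no eigenvalue below $-\delta$. Then for every $p^*$ in the cone,
$$f(\Phi(x))-f(p^*)\le 70\,nR^3\,\delta^{2/7},$$
where $R\ge1$ bounds the loss at $\Phi(x)$ and the sizes of the two polynomials (Theorem 7.2).

No genericity is assumed, and the second derivatives of the polynomials may have zeros of any multiplicity. It follows that an elementary descent procedure solves the least squares problem in a number of steps polynomial in $n$ and in the reciprocal of the accuracy (Corollary 7.3).

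The second property cannot be obtained by a sharper analysis of the representation in [9]. Theorem 4.1 shows that with $r$ squares for each weight, and even $n\ge4r$, the exponent of $\delta$ must be less than $16r/n$, however the constant depends on $n$. Thus no fixed number of squares gives an exponent independent of the degree. To reach the exponent $2/7$, sums of squares need more than $n^2/56$ parameters, where $\Phi$ uses $5n+7$. Order $n$ is the least possible, since the cone has dimension $n+3$.

Part 1 contains the notation and two standard facts about nearly stationary points. Part 2 treats first the limitation of sums of squares, and then the new representation.

### 1. Definitions and Notation.

Let $n\ge1$. The real polynomials in $t$ of degree at most $n$ form the space $\Pi^n$. Those nonnegative on $[0,1]$ form the cone $K^n$, and
$$C^{n+2}=\{p\in\Pi^{n+2}:p''\in K^n\}.$$
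The maximum norm on $[0,1]$ is written $\|\cdot\|$, and length in the Euclidean space $E^k$ is written $|\cdot|$.

Put $t=(1+\cos\theta)/2$. The functions $c_k=\cos k\theta$, $0\le k\le n$, form a basis of $\Pi^n$. Define
$$m(q)=\frac1\pi\int_0^\pi q\,d\theta,\qquad (Jq)(t)=\int_{1/2}^t(t-\tau)q(\tau)\,d\tau .$$
Then $(Jq)''=q$. Since $\|Jq\|\le\frac12\int_0^1|q|\,dt\le\frac\pi4m(|q|)$, we have
$$\|Jq\|\le m(|q|),\qquad \|J1\|=\tfrac18. \tag{1.1}$$
Each $p\in\Pi^{n+2}$ is uniquely of the form $y_0+y_1t+Jq$ with $y\in E^2$ and $q\in\Pi^n$. Its *size* is
$$N(p)=|y|+m(|q|).$$

**Definition 1.1:** A *smooth loss* is a twice continuously differentiable function $f:\Pi^{n+2}\to[0,\infty)$ such that
$$0\le D^2f(p)[h,h]\le\|h\|^2\qquad\text{for all }p,h\in\Pi^{n+2}.$$

Any other upper bound on the second derivative can be reduced to this one by scaling $f$. For a continuous function $g$ and a probability measure $\nu$ on $[0,1]$, two examples are
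$$\tfrac12\int(p-g)^2\,d\nu,\qquad \beta^{-2}\log\int\cosh\big(\beta(p-g)\big)\,d\nu\quad(\beta>0).$$
The first covers continuous and discrete least squares. The second is a multiple of the usual smoothing of the maximum error.

For a smooth loss, $0\le f(p+\tau h)\le f(p)+\tau Df(p)[h]+\frac12\tau^2\|h\|^2$ for all real $\tau$. Hence
$$|Df(p)[h]|\le\sqrt{2f(p)}\,\|h\|. \tag{1.2}$$

### 2. Nearly Stationary Points.

**Definition 2.1:** Let $F$ be twice continuously differentiable on $E^k$. A point $x$ is *$\delta$-stationary* for $F$ if $|\nabla F(x)|\le\delta$ and every eigenvalue of $\nabla^2F(x)$ is at least $-\delta$.

Dots will denote derivatives at $\tau=0$ along a curve $x(\tau)$.

**Lemma 2.2:** If $x(0)$ is $\delta$-stationary and $|\dot x|,|\ddot x|\le1$, then $|\dot F|\le\delta$ and $\ddot F\ge-2\delta$.

**Proof:** By the chain rule, $\dot F=\nabla F\cdot\dot x$ and $\ddot F=\nabla^2F[\dot x,\dot x]+\nabla F\cdot\ddot x$. ∎

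Such points are found by the following familiar *descent procedure*, with parameters $0<\delta\le1\le B$. If $|\nabla F|>\delta$, move a distance $\delta/B$ against the gradient. Otherwise, if the Hessian has an eigenvalue below $-\delta$, move a distance $\delta/B$ along a corresponding eigenvector $v$, signed so that $\nabla F\cdot v\le0$. If neither case occurs, stop. More efficient procedures are given in [6] and [12].

**Lemma 2.3:** Let $F\ge0$. Suppose that its second and third derivatives are continuous and have norm at most $B$ within distance one of $\{x:F(x)\le F(x^0)\}$. Started at $x^0$, the procedure stops at a $\delta$-stationary point of this set after at most $3B^2F(x^0)/\delta^3$ steps.

**Proof:** By Taylor's formula, a step of the first kind lowers $F$ by at least $\delta^2/(2B)$. A step of the second kind lowers it by at least $\delta^3/(2B^2)-\delta^3/(6B^2)$. Both amounts are at least $\delta^3/(3B^2)$. ∎

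## PART 2: CONVEX POLYNOMIALS

### 3. Methods of Representation.

Two classical descriptions of $K^n$ will be used. Both are in Szegő [15, Chapter 1].

The Markov–Lukács theorem states, for $n=2d$, that every element of $K^n$ has the form $a^2+4t(1-t)b^2$ with $a\in\Pi^d$ and $b\in\Pi^{d-1}$. The Karlin–Shapley formula selects a pair with interlacing zeros. More generally, one may allow $r\ge1$ squares of each kind:
$$\Psi_r(y,a)=y_0+y_1t+J\Big(\sum_{j=0}^{2r-1}\omega_ja_j^2\Big).$$
Here $\omega_j=1$ and $a_j\in\Pi^d$ for $j<r$, while $\omega_j=4t(1-t)$ and $a_j\in\Pi^{d-1}$ for $j\ge r$. The mapping $\Psi_r$ is onto $C^{n+2}$ and has $r(n+1)+2$ parameters. It is the factorization of Burer and Monteiro [3] for this problem, and the interval representation of [9] corresponds to $r\ge2$.

For the second description, let $n$ be arbitrary. Let $H$ be the space of real polynomials $h(z)=\sum_{j=0}^nh_jz^j$, with $|h|^2=\sum h_j^2$. Put
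$$[h]=h(e^{i\theta})\,h(e^{-i\theta}).$$
This is the squared modulus of $h$ on the unit circle. Regarded as a function of $t$, it belongs to $K^n$, and $m([h])=|h|^2$. The Fejér–Riesz theorem states that every element of $K^n$ equals $[h]$ for some $h\in H$.

### 4. A Limitation of Sums of Squares.

Fix any Euclidean norm on the parameters of $\Psi_r$. Constants in this section may depend on that norm and on $n$ and $r$, but not on $\rho$.

**Theorem 4.1:** Let $n=2d\ge4r$. There are constants $c,C>0$ with the following property. For each $0<\rho<1$ there are a polynomial $g\in\Pi^{n+2}$ and a parameter point $x$, with $\|g\|,|x|\le C$, such that $G=\frac12\int_0^1(\Psi_r-g)^2\,dt$ satisfies
$$\nabla^2G(x)\succeq0,\qquad |\nabla G(x)|\le C\rho^{\,d+4r-3},\qquad G(x)-\min G\ge c\rho^{\,8r-4}.$$

**Proof:** Write $\sigma=2t-1$ and $\zeta=\kappa\rho$, where the constant $0<\kappa\le1$ will be chosen below. Let $x=(0,a)$ with
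$$a_j=\zeta^j\sigma^{d-1-j},\qquad 0\le j\le2r-1,$$
and put $p=\Psi_r(x)$. For a number $\beta>0$, also to be chosen, define
$$L(q)=\beta\Big(\frac1{4\rho}\int_{-\rho}^{\rho}q\,d\sigma-q|_{\sigma=0}\Big).$$
Determine $g\in\Pi^{n+2}$ by requiring $\int_0^1(p-g)h\,dt=L(h'')$ for all $h\in\Pi^{n+2}$.

Consider a straight line through $x$ with direction $(\dot y,v)$. Put
$$V_j=\omega_jv_j=\sum_iV_{j,i}\sigma^i,\qquad S=\sum_ja_jV_j,$$
and let $|S|$ be the length of the coefficient vector of $S$ in powers of $\sigma$. Then
$$\ddot G=2L\Big(\sum\omega_jv_j^2\Big)+\int_0^1(\dot y_0+\dot y_1t+2JS)^2\,dt .$$
The integral is at least $b_1|S|^2$ for a constant $b_1>0$, because differentiation is bounded on $\Pi^{n+2}$.

On $[0,1]$ we have $\omega_jv_j^2\ge V_j^2$, with equality at $\sigma=0$. Rescale $[-\rho,\rho]$ to $[-1,1]$ and use the equivalence of norms on $\Pi^{d+1}$. This gives a constant $b_2>0$ for which
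$$L\Big(\sum\omega_jv_j^2\Big)\ge\beta\Big(b_2U^2-\sum_jV_{j,0}^2\Big),\qquad U^2=\sum_{j,i}\rho^{2i}V_{j,i}^2 .$$
Neither $b_1$ nor $b_2$ depends on $\kappa$ or $\beta$.

The coefficient of $\sigma^{d-1-j}$ in $S$ is $\sum_{i=0}^{2r-1-j}\zeta^{j+i}V_{j+i,i}$. Therefore
$$|V_{j,0}|\le\zeta^{-j}|S|+\sum_{i=1}^{2r-1-j}\kappa^i\rho^i|V_{j+i,i}|\le\zeta^{-(2r-1)}|S|+\kappa\sqrt{2r}\,U,$$
and
$$\sum_jV_{j,0}^2\le4r\,\zeta^{-(4r-2)}|S|^2+8r^2\kappa^2U^2 .$$
Choose $\kappa$ with $8r^2\kappa^2\le b_2$, and take $\beta=b_1\zeta^{4r-2}/(8r)$. Then $\ddot G\ge0$ in every direction. Also $x$, $L$ and $g$ are bounded independently of $\rho$.

Next, $\dot G=2L(S)$, and $|a_j|\le\rho^{d-1}$ for $|\sigma|\le\rho$. Hence $|\nabla G(x)|$ is at most a constant times $\beta\rho^{d-1}$, which is the stated bound.

Finally, $L(1)=-\beta/2$. The polynomial $p+\frac\beta2J1$ is convex, so it lies in the range of $\Psi_r$. Its loss is at most $G(x)-\beta^2/4+\beta^2/8$. Thus $G(x)-\min G\ge\beta^2/8$. ∎

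**Corollary 4.2:** Let $n$ be even and $\alpha>0$. Suppose that $G(x)-\min G\le C'\delta^\alpha$ at all $\delta$-stationary points with $\delta\le1$, where $C'$ is uniform for $g$ and $x$ in bounded sets. If $n\ge4r$, then $\alpha<16r/n$. In particular, $\alpha=2/7$ requires $r>n/56$.

**Proof:** Letting $\rho\to0$ in Theorem 4.1 gives $\alpha\le(8r-4)/(d+4r-3)<16r/n$. The last assertion follows when $n\ge4r$, and is trivial otherwise. ∎

### 5. The Mapping $\Phi$.

Define the weighted energy
$$W(h)=\sum_{j=0}^nw_jh_j^2,\qquad w_j=\frac{j(n-j)}{n^2}.$$
The weights satisfy $0\le w_j\le\frac14$, $w_j=w_{n-j}$, and
$$w_{j-1}-2w_j+w_{j+1}=-2/n^2\qquad(0<j<n). \tag{5.1}$$
Define also
$$q_0=1-\frac1n\sum_{k=1}^nc_k,\qquad q_k=1+c_k\quad(1\le k\le n).$$
These polynomials lie in $K^n$, have $m(q_k)=1$, and satisfy
$$1=\frac12q_0+\frac1{2n}\sum_{k=1}^nq_k. \tag{5.2}$$
Their span contains $1$ and hence every $c_k$, so they form a basis of $\Pi^n$.

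The parameter point is $x=(y,u,e,s)$, where $y\in E^2$, $u=(u_1,u_2,u_3)\in H^3$, $e\in H$ and $s\in E^{n+1}$. It has $5n+7$ coordinates.

**Definition 5.1:** Put
$$A=1+W(u_1)+W(u_2)+W(u_3)+W(e),\qquad P=|e|^4A,$$
$$\xi(x)=[u_1]+[u_2]+[u_3]+[e]+\sum_{k=0}^ns_k^2q_k+P,$$
$$\Phi(x)=y_0+y_1t+J\xi(x).$$
The number $P$ enters $\xi(x)$ as a constant polynomial.

**Theorem 5.2:** $\Phi$ is a polynomial mapping of degree at most six from $E^{5n+7}$ onto $C^{n+2}$. Moreover,
$$m(\xi(x))=|u|^2+|e|^2+|s|^2+P. \tag{5.3}$$

**Proof:** Every term of $\xi(x)$ lies in $K^n$. By the Fejér–Riesz theorem, every element of $K^n$ is already obtained with $u_2,u_3,e,s$ equal to zero. Taking the mean of each term gives (5.3). ∎

The added terms serve the following purposes. When $e$ is small, varying it tests every direction in $K^n$ at second order. This is the rank deficiency argument of [3] and [7], whose approximate form appears in [1]. When $e$ is not small, $P$ can be lowered without changing the rest of $\xi$, as the next section shows. The squared variables $s_k$, a familiar device (see [10]), ensure that lowering $P$ lowers the loss at a nearly stationary point which is not nearly optimal.

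### 6. Rotations.

The first rotation used below is the elementary section of a lossless filter; see Vaidyanathan [16]. The use of a weighted energy to distinguish factors of equal modulus is suggested by the energy delay property of minimum phase filters [13].

**Lemma 6.1:** Through every point $(u,e)\in H^4$ with $e\ne0$ there is a smooth curve along which $[u_1]+[u_2]+[u_3]+[e]$ is constant, whose initial velocity and acceleration have length at most one, and for which
$$\ddot P\le-\frac2{3n^2}\min(1,|e|)^5 .$$

**Proof:** First $u$ is put in a normal form. For $h\in H$ write
$$h^\pm(z)=\tfrac12\big(h(z)\pm z^nh(1/z)\big).$$
At $z=e^{i\theta}$ the number $e^{-in\theta/2}h^+$ is real and $e^{-in\theta/2}h^-$ is imaginary. Hence $[h]=[h^+]+[h^-]$. The symmetry of the weights gives $W(h)=W(h^+)+W(h^-)$, and likewise $|h|^2=|h^+|^2+|h^-|^2$.

It follows that for any two orthogonal matrices $O^+,O^-$ of order three, the mapping $u\mapsto O^+u^++O^-u^-$ is a linear isometry of $H^3$ preserving $\sum[u_i]$ and $\sum W(u_i)$. The assertion of the lemma is invariant under this isometry. Choose $O^\pm$ to carry the vector $u^\pm(0)\in E^3$ onto the first axis. We may then assume that the coefficients of both $z^0$ and $z^n$ vanish in $u_2$ and $u_3$. Thus $zu_i$ and $z^{-1}u_i$ belong to $H$ for $i=2,3$, and (5.1) gives
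$$W(zu_i)+W(z^{-1}u_i)-2W(u_i)=-\frac2{n^2}|u_i|^2. \tag{6.1}$$

Put $\varepsilon=|e|^2$ and $\rho=(|u_2|^2+|u_3|^2)^{1/2}$. Each curve below has initial velocity and acceleration of a common length $\ell>0$. A linear change of $\tau$ makes both lengths at most one and divides $\ddot P$ by $\max(\ell,\ell^2)$.

*Case 1: $\rho\ge|e|/3$.* Keep $u_1$ and $e$ fixed, and consider the two curves
$$u_2(\tau)=u_2\cos\tau+z^{\mp1}u_3\sin\tau,\qquad u_3(\tau)=u_3\cos\tau-z^{\pm1}u_2\sin\tau .$$
For $|z|=1$ this transformation is unitary, so $[u_2]+[u_3]$ is constant. Here $\ell=\rho$, and
$$\ddot A=2\big(W(z^{\mp1}u_3)-W(u_3)+W(z^{\pm1}u_2)-W(u_2)\big).$$
By (6.1), the values of $\ddot A$ for the two choices of sign add up to $-4\rho^2/n^2$. One of the curves therefore has $\ddot P\le-2\varepsilon^2\rho^2/n^2$. After the change of $\tau$,
$$\ddot P\le-\frac2{n^2}|e|^4\min(1,\rho)\le-\frac2{3n^2}\min(1,|e|)^5 .$$

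*Case 2: $\rho<|e|/3$.* Keep $u_1$ and $u_2$ fixed, and put
$$e(\tau)=e\cos\tau+u_3\sin\tau,\qquad u_3(\tau)=u_3\cos\tau-e\sin\tau .$$
Both $[u_3]+[e]$ and $A$ are constant. Since $|u_3|^2\le\varepsilon/9$,
$$\dot\varepsilon^{\,2}=4(e\cdot u_3)^2\le\tfrac49\varepsilon^2,\qquad \ddot\varepsilon=2(|u_3|^2-\varepsilon)\le-\tfrac{16}9\varepsilon .$$
As $A\ge1$, it follows that $\ddot P=A(2\dot\varepsilon^{\,2}+2\varepsilon\ddot\varepsilon)\le-\frac83\varepsilon^2$. Here $\ell^2=\varepsilon+|u_3|^2\le\frac{10}9\varepsilon$. After the change of $\tau$,
$$\ddot P\le-\tfrac{12}5\min(|e|^3,|e|^2),$$
which implies the required inequality. ∎

### 7. Convex Polynomial Approximation.

The first theorem gives, for $\Phi$, the conclusion sought in [14]. No smoothness of the loss is required.

**Theorem 7.1:** Let $f$ be any real-valued convex function on $\Pi^{n+2}$. If $x$ is a local minimum of $f\circ\Phi$, then $\Phi(x)$ minimizes $f$ on $C^{n+2}$.

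**Proof:** Let $p=\Phi(x)$. Suppose that $f(p^*)<f(p)$, where $p^*=y_0^*+y_1^*t+Jq^*$ and $q^*\in K^n$. Put $p_\tau=(1-\tau)p+\tau p^*$ and $y_\tau=(1-\tau)y+\tau y^*$. For $0<\tau<1$,
$$f(p_\tau)\le f(p)-\tau\big(f(p)-f(p^*)\big).$$

Suppose first that $e=0$. Choose $h$ with $[h]=q^*$. The points
$$\big(y_\tau,\ \sqrt{1-\tau}\,u,\ \sqrt\tau\,h,\ \sqrt{1-\tau}\,s\big)$$
tend to $x$ as $\tau\to0$, and their images are $p_\tau+O(\tau^2)$. Since $f$ is locally Lipschitz, their losses are less than $f(p)$ for small $\tau>0$.

Suppose next that $e\ne0$. By Lemma 6.1 there are points $x'$ arbitrarily near $x$, with the same $y$ and $s$, such that $\xi(x')=\xi(x)-b$ for a constant $b>0$. Here $b\to0$ as $x'\to x$. Fix such a point. By (5.2), for all sufficiently small $\tau>0$,
$$b+\tau\big(q^*-\xi(x)\big)=\sum_kb_kq_k\qquad\text{with }0<b_k<b .$$
In $x'$, increase each $s_k^2$ by $b_k$, which can be done by moving $s_k$ at most $\sqrt b$, and replace $y$ by $y_\tau$. The resulting point has image exactly $p_\tau$, and can be taken arbitrarily near $x$.

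In neither case is $x$ a local minimum. ∎

The main result follows.

**Theorem 7.2:** Let $f$ be a smooth loss, let $0\le\delta\le1$, and let $x$ be $\delta$-stationary for $F=f\circ\Phi$. Put $p=\Phi(x)$. Then for every $p^*\in C^{n+2}$,
$$f(p)-f(p^*)\le70\,nR^3\,\delta^{2/7},\qquad R=\max\{1,\ f(p),\ N(p),\ N(p^*)\}.$$

**Proof:** It suffices to treat $\delta>0$, since the case $\delta=0$ follows by a limit. Put
$$L(q)=Df(p)[Jq],\qquad \mu=L(1),\qquad \varepsilon=|e|^2 .$$
Let $\gamma$ be the least nonnegative number such that $L(q)\ge-\gamma\,m(q)$ for all $q\in K^n$. By (1.1), (1.2) and (5.3),
$$\gamma\le\sqrt{2R},\qquad |\mu|\le\tfrac15\sqrt R,\qquad |u|^2+|e|^2+|s|^2+P\le R,\qquad A\le\tfrac54R. \tag{7.1}$$
Along any curve through $x$ on which $y$ is fixed,
$$\dot F=L(\dot\xi),\qquad \ddot F\le L(\ddot\xi)+m(|\dot\xi|)^2. \tag{7.2}$$
The first four steps establish
$$\gamma\le64\,nR^2\delta^{2/7}. \tag{7.3}$$

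*Step 1: Variation of $s$.* Varying $s_k$ alone gives
$$|2s_kL(q_k)|\le\delta,\qquad 2L(q_k)+4s_k^2\ge-\delta .$$
If $L(q_k)<-\delta^{2/3}$, the first inequality gives $4s_k^2<\delta^{2/3}$. The left side of the second is then less than $-\delta^{2/3}\le-\delta$, which is impossible. Together with (5.2), this proves
$$L(q_k)\ge-\delta^{2/3}\quad(0\le k\le n),\qquad \mu\ge-\delta^{2/3}. \tag{7.4}$$

*Step 2: A lower bound for $\mu$.* Let $q\in K^n$ with $m(q)=1$. Then $q=1+\sum_{k=1}^na_kc_k$, where $|a_k|=2|m(qc_k)|\le2$. Put $M=2n+\sum_{k=1}^n(a_k+2)$, so that $2n\le M\le6n$. We have
$$q=2n\,q_0+\sum_{k=1}^n(a_k+2)q_k-(M-1).$$
Applying $L$ and using (7.4) gives
$$\gamma\le6n\big(\delta^{2/3}+\max(\mu,0)\big).$$
If $\gamma\le12n\sqrt\delta$, then (7.3) holds. Assume the contrary through Step 4. The last inequality then yields
$$\mu\ge\frac\gamma{12n}>\sqrt\delta. \tag{7.5}$$

*Step 3: A lower bound for $\varepsilon$.* We show that
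$$\gamma\le68R^{3/2}\min(1,\varepsilon). \tag{7.6}$$
If $\varepsilon\ge1/R$, this follows from (7.1). Let $\varepsilon<1/R$. By the Fejér–Riesz theorem and compactness, there is $v\in H$ with $|v|=1$ and $L([v])=-\gamma$. Along the line $e+\tau v$,
$$|\dot\varepsilon|\le2|e|,\qquad \ddot\varepsilon=2,\qquad |\dot A|\le\tfrac12|e|,\qquad \ddot A\le\tfrac12 .$$
Since $P=\varepsilon^2A$, these give
$$|\dot P|\le4\varepsilon A|e|+\tfrac12\varepsilon^2|e|\le6|e|,\qquad \ddot P\le12\varepsilon A+\tfrac92\varepsilon^2\le20R\varepsilon .$$
The Cauchy–Schwarz inequality gives $m(|\dot\xi|)\le2|e|+|\dot P|\le8|e|$. Also $\ddot\xi=2[v]+\ddot P$, and $\mu>0$. Thus (7.2) implies
$$-\delta\le-2\gamma+20\mu R\varepsilon+64\varepsilon .$$
Since $\delta\le\gamma$ and $20\mu R\le4R^{3/2}$, inequality (7.6) follows. In particular, $e\ne0$.

*Step 4: Rotation.* Follow the curve of Lemma 6.1, keeping $y$ and $s$ fixed. On it $\dot\xi=\dot P$ and $\ddot\xi=\ddot P$. Lemma 2.2 and (7.2) give
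$$|\mu\dot P|\le\delta,\qquad -2\delta\le\mu\ddot P+\dot P^2 .$$
By (7.5), $\dot P^2\le\delta^2/\mu^2\le\delta$. Hence $-\mu\ddot P\le3\delta$. Inserting (7.5), (7.6) and the bound of Lemma 6.1, we obtain
$$\frac\gamma{12n}\cdot\frac2{3n^2}\Big(\frac\gamma{68R^{3/2}}\Big)^{5/2}\le3\delta .$$
That is,
$$\gamma^{7/2}\le54\cdot68^{5/2}\,n^3R^{15/4}\delta .$$
Since $54\cdot68^{5/2}<2^{21}=64^{7/2}$, this proves (7.3).

*Step 5: Comparison with $p^*$.* Vary $x$ by multiplying $(u,e,s)$ by $1+\tau$. By (7.1) the velocity has length at most $\sqrt R$. The quantities $\xi-P$, $\varepsilon^2$ and $\varepsilon^2(A-1)$ are homogeneous of degrees two, four and six. Therefore $\dot\xi=2\xi+Q$, where
$$Q=2\varepsilon^2+4\varepsilon^2(A-1),\qquad 0\le Q\le4P\le4R .$$
Thus $2L(\xi)+\mu Q\le\delta\sqrt R$, and (7.4) gives
$$L(\xi)\le\tfrac12\delta\sqrt R+2R\delta^{2/3}.$$
Write $p^*=y_0^*+y_1^*t+Jq^*$. By the convexity of $f$,
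$$\begin{aligned}
f(p)-f(p^*)&\le Df(p)[p-p^*]\\
&=\nabla_yF\cdot(y-y^*)+L(\xi)-L(q^*)\\
&\le2R\delta+\tfrac12\delta\sqrt R+2R\delta^{2/3}+\gamma R .
\end{aligned}$$
By (7.3) the last expression is at most $70\,nR^3\delta^{2/7}$. ∎

For least squares on $[0,1]$, the number $R$ can be bounded in advance.

**Corollary 7.3:** There is an absolute constant $c$ with the following property. Let $f(p)=\frac12\int_0^1(p-g)^2\,dt$, where $\int_0^1g^2\,dt\le1$, and let $0<\eta\le1$. Put $B=(n+1)^c$ and $\delta=(\eta/B)^{7/2}$. Started at any $x^0$ with $|x^0|\le1$, the descent procedure for $f\circ\Phi$ stops after $O(B^{13}\eta^{-21/2})$ steps, at a point $x$ with
$$f(\Phi(x))\le\min_{C^{n+2}}f+\eta .$$

**Proof:** Let $F=f\circ\Phi$. All implied constants below are absolute. By (1.1) and (5.3), $F(x^0)=O(1)$. Hence $\int_0^1p^2\,dt=O(1)$ whenever $f(p)\le F(x^0)$; this includes the best approximation.

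Expansion in Legendre polynomials gives $\|p\|\le(n+3)(\int_0^1p^2\,dt)^{1/2}$. Markov's inequality gives $\|p'\|\le2(n+2)^2\|p\|$. Applying the latter twice, we find $N(p)=O(n^5)$ for all these polynomials. On the set $\{F\le F(x^0)\}$, the number $R$ of Theorem 7.2 is thus at most some $R_0=O(n^5)$, and $|x|\le2R_0$ by (5.3).

The function $F$ is a polynomial of degree at most twelve in $5n+7$ variables, with coefficients $O(1)$. For large $c$, therefore, $B$ bounds its second and third derivatives on the ball of radius $2R_0+1$, and $B\ge70nR_0^3$. Lemma 2.3 bounds the number of steps. Theorem 7.2 bounds the final excess loss by $B\delta^{2/7}=\eta$. ∎

### 8. A Note on Other Constraints; Some Unsolved Problems.

Theorems 5.2, 7.1 and 7.2 also hold for the polynomials of degree at most $n+k$ whose $k$-th derivative is nonnegative, for any $k\ge1$. Replace $y_0+y_1t$ by a general polynomial of degree less than $k$, and $J$ by one quarter of the $k$-fold integral from $\frac12$, both in $\Phi$ and in the size $N$. Then $\|Jq\|\le m(|q|)$ and $\|J1\|\le\frac14\cdot\frac12=\frac18$. These are the only estimates on $J$ used in the proofs. The number of parameters becomes $5n+5+k$.

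Corollary 7.3 is a statement about the reliability of local search. Its bound on the number of steps does not compete with interior point methods, whose dependence on the accuracy is logarithmic.

The exponent $2/7$ is not claimed to be the best possible with order $n$ parameters. It is also left open whether an exponent independent of $n$ can be had with only $n+O(1)$ parameters, or with a quadratic mapping in order $n$ parameters. Corollary 4.2 excludes only the mappings $\Psi_r$.

## APPENDIX: A CUBIC EXAMPLE

For $n=1$, the representation of [14] is, up to the constants of integration,
$$p=y_0+y_1t+y_2J\big(2zt+2(1-z)(1-t)\big),\qquad y_2\ge0,\quad0\le z\le1 .$$
It is not one-to-one where $y_2=0$, so it is not the homeomorphism asserted in Theorem 10.4 there. This affects the conclusion about local minima. Choose $g\in\Pi^3$ with $\int_0^1gh\,dt=h''(0)-h''(1)$ for all $h\in\Pi^3$. Then
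$$\int_0^1(p-g)^2\,dt=\int_0^1g^2\,dt+2y_2(4z-2)+\int_0^1p^2\,dt .$$
Every point with $y=0$ and $z>\frac12$ is a local minimum on the stated parameter set. None of them is a global minimum, since $z=0$, $y_0=y_1=0$ and a small $y_2>0$ give a smaller error. By Theorem 7.1, no such example exists for $\Phi$.
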